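\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Settling time of the population mean\\ under antithetic integral feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic model of an antithetic feedback loop can oscillate forever, while the mean output of its stochastic model converges to the set point. How long does this convergence take when molecules are abundant? This paper answers the question for nonlinear dissipative plants that are either monotone or saturating in their input, and for set points strictly between the stationary mean outputs at zero and at high input. Stable positive linear plants with positive gain are included, for all controller parameters. Let $\Omega\in[1,\infty]$ be the volume, and let the overall reaction speed vary between cells with relative spread $\sigma\in[0,1]$, according to a density of bounded variation. We prove that the error of the population mean at time $t$ is at most $C(1+t/\Omega+\sigma^2t^2)^{-1/2}$, with $C$ independent of $\Omega$ and $\sigma$. The settling time is therefore $O(\min\{\Omega,1/\sigma\})$, and the standard gene expression model attains this order on an open set of parameters. Neither stability nor ergodicity of the closed loop is assumed, and the bound applies to loops that need a time exponential in $\Omega$ to forget their initial state. The proof shows that all moments are bounded, uniformly in time and volume, and then that boundedness alone forces the mean to adapt.
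\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a reaction network, the \emph{plant}, with concentrations $x\in\R^n_+$, input $u\ge0$ and output $y=c^\top x$, where $c\in\R^n_+$. An \emph{antithetic integral controller} produces a species $Z_1$ at a constant rate and a species $Z_2$ at a rate proportional to $y$. It lets the two annihilate each other and applies the input $u=z_1$. In the limit of infinite volume the closed loop is
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot z_1&=\mu-\eta z_1z_2\\
\dot z_2&=\theta y-\eta z_1z_2
\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}
\dot x&=f(x,z_1),\\
y&=c^\top x,
\end{aligned}
\end{equation}
with $\mu,\theta,\eta>0$ and set point $r:=\mu/\theta$. In a cell of finite volume $\Omega$ the same reactions define a Markov jump process. We also allow the overall speed of the reactions to differ between cells, with relative spread $\sigma$, and we write $m(t)$ for the mean output of the population. Suppose that the plant is dissipative, that it is monotone or saturating, and that $r$ is strictly feasible. Our main result is that
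\begin{equation}\label{eq:law}
|m(t)-r|\le \frac{C}{\sqrt{1+t/\Omega+\sigma^2t^2}}\qquad\text{for all }t\ge0,
\end{equation}
where $C$ depends on neither $\Omega$ nor $\sigma$. There is no restriction on the loop gain.

The controller is due to Briat, Gupta and Khammash~\cite{BGK} and was built in living cells in~\cite{Aoki}. Its theory has two branches. For the deterministic system~\eqref{eq:ode}, first-order linear plants give global stability~\cite{Jongeneel}, but a two-stage cascade can already converge to a periodic orbit~\cite{MWS,KGM}. What survives in general is boundedness. Wafi, de Oliveira and Sontag~\cite{WOS} proved it for every stable positive linear plant with positive gain,\footnote{They allow different annihilation constants in the two controller equations. Rescaling $z_2$ makes these constants equal.} and they proposed monotone nonlinear plants and convergence as the next questions. For the stochastic system, it is shown in~\cite{BGK} that $m(t)\to r$ if the closed loop is ergodic with bounded moments. This hypothesis is verified there for classes of unimolecular and bimolecular plants, including cases in which~\eqref{eq:ode} oscillates. In this sense noise stabilizes the loop.

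The two branches take the limits $t\to\infty$ and $\Omega\to\infty$ in opposite orders. To decide which one describes an experiment, one must know how the settling time of $m$ grows with $\Omega$. We are not aware of an earlier general bound. Convergence to a stationary law cannot give the right answer, because it may take a time exponential in $\Omega$ (Section~\ref{sec:slow}). Estimate~\eqref{eq:law} shows that adaptation takes at most a time of order $\Omega$, whatever the attractors of~\eqref{eq:ode} may be. We prove that this order is exact when~\eqref{eq:ode} has an exponentially stable oscillation. The estimate also shows that molecular noise is dispensable: for $\Omega=\infty$, any $\sigma>0$ makes the mean converge, even if every cell oscillates forever.

The central idea is that the mean error is the derivative of a bounded quantity, namely $\E(z_2-z_1)/\theta$. A bounded function cannot have a large derivative after it has been averaged over a wide window of times. A population performs such an average by itself. At time $t$, the internal clocks of its cells are spread by at least about $\sqrt{t/\Omega}$ through the random waiting times between reactions, and by about $\sigma t$ through their different speeds. Most of the work lies in proving boundedness, for nonlinear plants and uniformly in the volume.

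Several ingredients come from earlier work. The bound on $z_1$ develops the ``persistently negative feedback'' mechanism of~\cite{WOS}, combined with a drift argument of the kind used by Pemantle and Rosenthal~\cite{PR}. Lemma~\ref{lem:clock} is a form of the kinetic uncertainty relation of statistical physics~\cite{DTB}; see~\cite{LGU} for the use of time rescaling with arbitrary initial states. Averaging over a random speed appears in the ergodic theorems of Kozlov and Treschev~\cite{KT}. Near a stable limit cycle, dephasing on the time scale $\Omega$ is the familiar phase diffusion~\cite{Gaspard,GPS}. In contrast with that local theory, estimate~\eqref{eq:law} is global and needs no knowledge of the closed-loop dynamics.

Section~\ref{sec:main} states and proves the main theorems and applies them to linear plants. Section~\ref{sec:sharp} proves the matching lower bound and verifies its hypothesis for the four-dimensional gene expression model. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} discusses the scope of the results. Technical steps are collected in two appendices.

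\section{Main adaptation results}\label{sec:main}

We write $s^+:=\max\{s,0\}$, and inequalities between vectors are entrywise. The letter $C$ denotes constants that may change from line to line.

The plant has a closed state set $\cX\subset\R^n_+$, finitely many reaction vectors $\zeta_j\in\mathbb Z^n$, and rates $a_j(x,u)\ge0$. Put $f:=\sum_j\zeta_ja_j$. To express uniformity, we let the volume $\Omega\in[1,\infty]$, the constants $\mu,\theta,\eta>0$ and the rates depend continuously on a parameter $p$ in a compact metric space $P$. The rates are jointly continuous in $(x,u,p)$. The main example is $p=\Omega$.

If $\Omega<\infty$, concentrations are multiples of $1/\Omega$. Reaction $j$ moves $x$ by $\zeta_j/\Omega$ at intensity $\Omega a_j(x,u)$, and this intensity vanishes if the jump would leave $\cX$. The three controller reactions have intensities $\Omega\mu$, $\Omega\theta y$ and $\Omega\eta z_1z_2$. If $\Omega=\infty$, the dynamics is~\eqref{eq:ode}, and we assume that $f$ is locally Lipschitz and leaves $\cX$ invariant. In both cases the generator of the plant is
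\begin{equation}\label{eq:gen}
\cL_ug(x)=\sum_ja_j(x,u)\int_0^1\zeta_j^\top\nabla g(x+s\zeta_j/\Omega)\,ds .
\end{equation}
We write $w:=(z_1,z_2,x)$, and $F(w)$ for the right-hand side of~\eqref{eq:ode}. A \emph{stationary law at input $u$} is an invariant probability measure of the plant with its input held at the constant value $u$. It need not be unique.

We make three assumptions.

\medskip\noindent\textbf{(H1) Dissipativity.} There are a vector $v>0$ and constants $B,\gamma>0$ and $\nu\ge1$, independent of $p$, such that $V:=v^\top x$ and $d_j:=v^\top\zeta_j$ satisfy
\[
\sum_ja_jd_j\le B(1+u)-\gamma V,\qquad
\sum_ja_jd_j^+\le B(1+u+V),\qquad
\sum_ja_j\le B(1+u)(1+V)^\nu .
\]

\noindent\textbf{(H2) Actuation.} One of the following two conditions holds for all $p$.
\begin{itemize}
\item The plant is \emph{saturating}: the rates extend jointly continuously to $u=\infty$, with $f(\cdot,\infty)$ locally Lipschitz if $\Omega=\infty$, and (H1) holds with $u$ deleted from the right-hand sides.
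\item The plant is \emph{monotone}: $0\in\cX$, and for each constant $\bar u$ the closed loop can be realized, on a common filtration, together with a second copy of the plant that starts at $0$, receives the input $\min\{z_1,\bar u\}$, and has output $\tilde y\le y$.
\end{itemize}

\noindent\textbf{(H3) Feasibility.} For each $p$ there is an input level $\bar u$, equal to $\infty$ in the saturating case and finite in the monotone case, such that
\[
\sup_{\pi\text{ stationary at }0}\int y\,d\pi\;<\;r\;<\;\inf_{\pi\text{ stationary at }\bar u}\int y\,d\pi .
\]

A saturating plant, such as one actuated through a Hill function, may have interactions of any sign and may be multistable or chaotic. For $\Omega=\infty$, monotone control systems on $\R^n_+$ with the usual order~\cite{AS} are monotone in the above sense.

The following condition gives monotonicity at every volume: all rates are nondecreasing in $(x,u)$, and any reaction that lowers $x_i$ lowers it by one molecule and has a rate depending on $x_i$ alone. To see this, write $\tilde x,\tilde u$ for the state and input of the copy. Fire reaction $j$ in both systems at intensity $\Omega a_j(\tilde x,\tilde u)$, and in the original alone at intensity $\Omega(a_j(x,u)-a_j(\tilde x,\tilde u))$. A firing of the second kind can lower $x_i$ only if $x_i>\tilde x_i$, so the order $\tilde x\le x$ is preserved. For $\Omega=\infty$, use the comparison theorem for cooperative systems.

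Finally, fix a random variable $\chi$ with values in $[-\frac12,\frac12]$ whose density $\rho$ has bounded variation on $\R$. For $\sigma\in[0,1]$, all intensities in a cell are multiplied by $\lambda:=1+\sigma\chi$, where $\chi$ is independent of the process $w$. The state of that cell at time $t$ is $w(\lambda t)$, and
\[
m(t):=\E\,y(\lambda t).
\]
The case $\sigma=0$ is a population of identical cells.

\begin{theorem}\label{thm:main}
Assume \emph{(H1)--(H3)}, and let $w(0)$ have finite moments of all orders. There is a constant $C$ such that, for all $p\in P$, $\sigma\in[0,1]$ and $t\ge0$,
\[
|m(t)-r|+\bigl|\E F(w(\lambda t))\bigr|\le\frac{C}{\sqrt{1+t/\Omega+\sigma^2t^2}} .
\]
\end{theorem}

This rests on the following boundedness theorem. Its case $\Omega=\infty$ extends the result of~\cite{WOS} to the nonlinear plants considered here.

\begin{theorem}\label{thm:bounded}
Under the same assumptions, $\;\sup_{p\in P}\sup_{t\ge0}\E|w(t)|^q<\infty$ for every $q\ge1$.
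\end{theorem}

In both theorems the constants depend on $w(0)$ only through bounds on its moments. The proofs are local in $p$: if (H3) holds at a single point $p_0$, the conclusions hold in a neighborhood of $p_0$. In particular, checking (H3) on the deterministic plant suffices for all large volumes.

The proof has the following steps. Lemma~\ref{lem:plant} bounds the plant in terms of its input. Lemma~\ref{lem:persist} turns the static condition (H3) into a statement about time-varying inputs. Lemmas~\ref{lem:z1} and~\ref{lem:z2} bound $z_1$ and $z_2$. Lemma~\ref{lem:clock} then converts boundedness into a rate of adaptation.

\subsection{Proof of Theorem~\ref{thm:bounded}}

Let $N_1(t)$, $N_2(t)$ and $N_3(t)$ be the numbers of productions of $Z_1$, productions of $Z_2$ and annihilations up to time $t$, each divided by $\Omega$. If $\Omega=\infty$, they are the integrals of the corresponding rates. Then
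\begin{equation}\label{eq:counts}
z_1(t)=z_1(0)+N_1(t)-N_3(t),\qquad z_2(t)=z_2(0)+N_2(t)-N_3(t).
\end{equation}
For fixed $t$, the scaled Poisson variable $N_1(t)$ has all moments bounded uniformly in $\Omega\ge1$.

By an \emph{input} we mean a nonnegative, adapted, right-continuous process $u$ whose supremum over each bounded interval has finite moments of all orders. By~\eqref{eq:counts}, $z_1$ is an input.

\begin{lemma}\label{lem:plant}
There is $\kappa>0$ such that every $C^2$ function $\varphi$ with $\varphi'>0$ and $|\varphi''|\le\kappa\varphi'$ on $\R_+$ satisfies
\begin{equation}\label{eq:phi}
\cL_u\varphi(V)\le\varphi'(V)\bigl(2B(1+u)-\gamma V/2\bigr).
\end{equation}
For every input, the plant is defined for all $t\ge0$, and for $q\ge1$,
\begin{align}
\E V(t)&\le e^{-\gamma t}\E V(0)+\frac B\gamma+B\,\E\!\int_0^tu,
\qquad \gamma\,\E\!\int_0^tV\le \E V(0)+Bt+B\,\E\!\int_0^tu,\label{eq:first}\\
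\E V(t)^q&\le C_q\Bigl(1+e^{-\gamma t/4}\E V(0)^q+\sup_{s\le t}\E u(s)^q\Bigr).\label{eq:moments}
\end{align}
For a saturating plant, $u$ may be deleted from all right-hand sides.
\end{lemma}

The proof is in Appendix~\ref{app:technical}. Since $z_2$ is produced at rate $\theta y$, it follows that the closed loop is also defined for all $t\ge0$.

Put $\Lambda:=V$ in the saturating case and $\Lambda:=0$ in the monotone case. In either case, Lemma~\ref{lem:plant} bounds all moments of $\Lambda(t)$ uniformly in $t$ and $p$, before anything is known about the controller.

\begin{lemma}\label{lem:persist}
Let $p_0\in P$. There are $\eps,M,K>0$ and a neighborhood of $p_0$ on which every closed-loop solution with a nonrandom initial state satisfies, for all $t\ge0$,
\begin{align}
\E\int_0^t\min\{y,M\}&\ge(r+\eps)t-K(1+\Lambda(0))-K\,\E\int_0^t\one_{\{z_1<K\}},\label{eq:high}\\
\E\int_0^ty&\le(r-\eps)t+K(1+V(0))+K\,\E\int_0^tz_1.\label{eq:low}
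\end{align}
Both inequalities remain true if $K$ is increased.
\end{lemma}

\begin{proof}
Put $r_0:=r(p_0)$. Choose $\eps$ so that both gaps in (H3) at $p_0$ are at least $4\eps$, and restrict $p$ so that $|r-r_0|\le\eps$. Proposition~\ref{prop:average} in Appendix~\ref{app:technical}, applied at input $0$ to $g=y-r_0+3\eps$, gives~\eqref{eq:low}.

Suppose that the plant is saturating. By~\eqref{eq:moments}, $\limsup_{t\to\infty}\E V(t)^2\le C$ from every initial state. Truncation and Fatou's lemma then give $\int V^2d\pi\le C$ for all stationary laws at input $\infty$. Hence, for large $M$, each of them satisfies $\int\min\{y,M\}\,d\pi\ge r_0+3\eps$. Proposition~\ref{prop:average}, applied at input $\infty$ to $g=r_0+3\eps-\min\{y,M\}$, gives~\eqref{eq:high}.

Suppose instead that the plant is monotone. The copy in (H2) is the saturating plant with rates $a_j(x,\min\{u,\bar u\})$, driven by $z_1$ and started at $0$. The preceding paragraph gives~\eqref{eq:high} for $\tilde y$, with no dependence on the initial state, and $y\ge\tilde y$.
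\end{proof}

Since $P$ is compact, it suffices to prove Theorem~\ref{thm:bounded} on such a neighborhood. All constants below are uniform on it. We say that a family of random variables has \emph{bounded moments} if, for every $q$, its $q$th absolute moments are bounded uniformly in time and in $p$. We use the following criterion, proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:drift}
Let $\xi_k$, $\Delta_k$ and $H_k\ge0$ be adapted to a filtration $(\mathcal F_k)$. Suppose that $\xi_0^+$, $\Delta_k$ and $H_k$ have bounded moments, that $\xi_{k+1}-\xi_k\le\Delta_{k+1}$, and that
\[
\E[\Delta_{k+1}\mid\mathcal F_k]\le-1\qquad\text{on the event }\{\xi_k>H_k\}.
\]
Then $\xi_k^+$ has bounded moments.
\end{lemma}

\begin{lemma}\label{lem:z1}
The process $z_1(t)$ has bounded moments.
\end{lemma}

\begin{proof}
We show that, when $z_1$ is large, annihilation outpaces production over a long enough interval. Nothing is known yet about the size of $z_2$, so we follow only a controlled portion of it.

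Increase $K$ so that $\theta M\le\eta K$. Fix $T$ so large that
\begin{equation}\label{eq:T}
e^{-\gamma T}\le\tfrac12,\qquad \theta\eps T\ge3+2\theta K(1+B+B/\gamma).
\end{equation}
Put $D_0:=(\theta MT)^2+\theta MT$ and $D:=D_0+\theta KT$. Consider a nonrandom initial state with $z_1(0)\ge K+D$, and let $\tau:=\inf\{t:z_1(t)<K\}$.

Mark each newly produced molecule of $Z_2$ with probability $\min\{y,M\}/y$, and let each annihilation remove a uniformly chosen molecule of $Z_2$. Let $N_2'$ be the scaled number of marked molecules produced, and $z_2'$ the concentration of those still present. Both start at zero. Their drifts are $\theta\min\{y,M\}$ and $\theta\min\{y,M\}-\eta z_1z_2'$, respectively. If $\Omega=\infty$, define them by the corresponding differential equations. In both cases $0\le z_2'\le z_2$ and $N_3\ge N_2'-z_2'$.

Before time $\tau$, the process $e^{\eta Kt}z_2'(t)$ has drift at most $\theta Me^{\eta Kt}$. Stopping it at $\min\{T,\tau\}$ gives
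\[
\E\bigl[z_2'(T)\one_{\{\tau>T\}}\bigr]\le\frac{\theta M}{\eta K}\le1 .
\]
Comparison with a Poisson process gives $\E N_2'(T)^2\le D_0$. Hence $\E\min\{N_2'(T),D_0\}\ge\E N_2'(T)-1$. Moreover,
\[
\min\{N_3(T),D\}\ge\min\{N_2'(T),D_0\}-z_2'(T)\one_{\{\tau>T\}}+\theta KT\,\one_{\{\tau\le T\}}.
\]
Indeed, if $\tau>T$ this follows from $N_3\ge N_2'-z_2'$. If $\tau\le T$, then $N_3(T)\ge z_1(0)-K\ge D$, so the left-hand side equals $D$.

By~\eqref{eq:high},
\[
\E N_2'(T)\ge\mu T+\theta\eps T-\theta K(1+\Lambda(0))-\theta KT\,\Prob(\tau\le T).
\]
When we combine these inequalities, the terms in $\Prob(\tau\le T)$ cancel, and we obtain
\[
\E\min\{N_3(T),D\}\ge\mu T+\theta\eps T-\theta K(1+\Lambda(0))-2 .
\]
The increment of $\xi:=z_1+2\theta K\Lambda$ over $[0,T]$ is at most
\[
\Delta:=N_1(T)-\min\{N_3(T),D\}+2\theta K\bigl(\Lambda(T)-\Lambda(0)\bigr).
\]
Lemma~\ref{lem:plant} gives $\E\Lambda(T)\le\Lambda(0)/2+B/\gamma$. Therefore, by~\eqref{eq:T},
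\[
\E\Delta\le-\theta\eps T+\theta K+2+2\theta KB/\gamma\le-1 .
\]

Return now to the given initial state. Let $\xi_k:=\xi(kT)$, let $\Delta_{k+1}$ be the quantity $\Delta$ for the interval $[kT,(k+1)T]$, and let $H_k:=K+D+2\theta K\Lambda(kT)$. Both $\Delta_k$ and $H_k$ have bounded moments. The Markov property and Lemma~\ref{lem:drift} show that $z_1(kT)$ has bounded moments. Between sampling times, $z_1$ increases by at most an increment of $N_1$.
\end{proof}

By~\eqref{eq:moments}, $x(t)$ and $y(t)$ now have bounded moments. So do the increments of $N_2$ over intervals of length $T$. Indeed, if $N$ denotes the increment since the start of such an interval, the drift of $(1+N)^q$ is at most $Cy(1+N)^{q-1}\le C(y^q+(1+N)^q)$, and Gronwall's lemma applies.

\begin{lemma}\label{lem:z2}
The process $z_2(t)$ has bounded moments.
\end{lemma}

\begin{proof}
We first show that a large excess of $z_2$ switches the input off. Keep $T$ as in~\eqref{eq:T}. Consider a nonrandom initial state with $z_2(0)-z_1(0)\ge2L$, where $L>0$. If $N_1(T)\le L$, then~\eqref{eq:counts} gives $z_2\ge L$ on $[0,T]$. Thus, in all cases,
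\[
z_1(t)\le\frac{z_1(t)z_2(t)}{L}+\frac{(z_1(0)+N_1(T))N_1(T)}{L}\qquad\text{for }t\in[0,T].
\]
Also $\eta\,\E\int_0^Tz_1z_2=\E N_3(T)\le z_1(0)+\mu T$. Hence $\E\int_0^Tz_1\le C_T(1+z_1(0))/L$ for a constant $C_T$. Taking $L=C_T(1+z_1(0))$, we conclude that
\[
z_2(0)-z_1(0)\ge2C_T(1+z_1(0))\quad\Longrightarrow\quad\E\int_0^Tz_1\le1 .
\]

The increment of $\xi:=z_2-z_1+2\theta KV$ over $[0,T]$ is
\[
\Delta:=N_2(T)-N_1(T)+2\theta K\bigl(V(T)-V(0)\bigr).
\]
For the initial states just described, \eqref{eq:low}, \eqref{eq:first} and~\eqref{eq:T} give
\[
\E\Delta\le-\theta\eps T+\theta K(2+V(0))+2\theta K\Bigl(-\frac{V(0)}2+\frac B\gamma+B\Bigr)\le-1 .
\]
Apply Lemma~\ref{lem:drift} at the times $kT$, with $H_k:=2C_T(1+z_1(kT))+2\theta KV(kT)$. Since $z_2\le\xi^++z_1$, the variables $z_2(kT)$ have bounded moments. Between sampling times, $z_2$ increases by at most an increment of $N_2$.
\end{proof}

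This completes the proof of Theorem~\ref{thm:bounded}.

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma says that a jump process cannot keep time more accurately than its number of jumps allows. It is a version of the kinetic uncertainty relation~\cite{DTB}. We give a proof that covers unbounded rates.

\begin{lemma}\label{lem:clock}
Let $w$ be a nonexplosive, time-homogeneous Markov jump process, and let $\cN(t)$ count its jumps up to time $t$. Suppose that $\E g(w(s))^2\le C_g^2$ for all $s\ge0$, and that $\phi(s):=\E g(w(s))$ is differentiable at some $t>0$ with $\E\cN(t)<\infty$. Then
\[
t\,|\phi'(t)|\le C_g\sqrt{2\,\E\cN(t)} .
\]
\end{lemma}

\begin{proof}
Let $I$ be the integral of the total jump intensity over $[0,t]$, so that $\E I=\E\cN(t)$. Multiplying all intensities by $\ell>0$ produces the process $w(\ell\,\cdot)$. Its law on $[0,t]$ has density $Z=\ell^{\cN(t)}e^{-(\ell-1)I}$ with respect to the law of $w$. Since $\E Z=1$ and $\sqrt Z\ge1+\frac12\log Z$,
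\[
\E(\sqrt Z-1)^2=2-2\,\E\sqrt Z\le-\E\log Z=(\ell-1-\log\ell)\,\E\cN(t).
\]
Both $g(w(t))$ and $g(w(t))\sqrt Z$ have $L^2$ norm at most $C_g$. By the Cauchy--Schwarz inequality,
\[
|\phi(\ell t)-\phi(t)|=\bigl|\E\bigl[g(w(t))(\sqrt Z+1)(\sqrt Z-1)\bigr]\bigr|\le2C_g\sqrt{(\ell-1-\log\ell)\,\E\cN(t)} .
\]
Divide by $|\ell-1|$ and let $\ell\to1$.
\end{proof}

We can now prove Theorem~\ref{thm:main}. If $\Omega<\infty$, the total intensity of the closed loop is at most $C\Omega(1+|w|)^{\nu+1}$, by (H1). Theorem~\ref{thm:bounded} then gives $\E\cN(s)\le C\Omega s$.

For any $\Omega$, put $\phi(s):=\E w(s)$. Then $\phi(s)=\phi(0)+\int_0^s\E F(w)$. The integrand is continuous, because $w$ is almost surely continuous at each fixed time and $F(w(s))$ has bounded moments. Thus
\[
\E F(w(\lambda t))=\E\phi'(\lambda t),
\]
and we bound this quantity in three ways.

First, $|\phi|+|\phi'|\le C$ by Theorem~\ref{thm:bounded}.

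Second, suppose that $\Omega<\infty$. Lemma~\ref{lem:clock}, applied to each coordinate, gives $|\phi'(s)|\le C\sqrt{\Omega/s}$. Since $\lambda\ge\frac12$, it follows that $|\E\phi'(\lambda t)|\le C\sqrt{\Omega/t}$.

Third, suppose that $\sigma t>0$. Integration by parts gives
\[
|\E\phi'(\lambda t)|=\Bigl|\int\phi'\bigl((1+\sigma s)t\bigr)\rho(s)\,ds\Bigr|
=\frac1{\sigma t}\Bigl|\int\phi\bigl((1+\sigma s)t\bigr)\,d\rho(s)\Bigr|\le\frac C{\sigma t}.
\]

The minimum of $1$, $\sqrt{\Omega/t}$ and $1/(\sigma t)$ is at most $\sqrt3\,(1+t/\Omega+\sigma^2t^2)^{-1/2}$. This proves the bound on $\E F$. The bound on $m$ follows because the first two components of $F$ satisfy $F_2-F_1=\theta(y-r)$. \qed

\subsection{Positive linear plants}\label{sec:linear}

Call a plant \emph{linear} if it has the following form. Each reaction either creates molecules at a rate proportional to $u$, or replaces one molecule of some species $i$ by a fixed, possibly empty, collection of molecules at a rate proportional to $x_i$. Then $f(x,u)=Ax+bu$ with $A$ Metzler and $b\ge0$. We also require that $A$ be Hurwitz and that $G:=-c^\top A^{-1}b>0$. Every plant considered in~\cite{WOS} arises in this way. The equilibrium of~\eqref{eq:ode} has $z_1^*=r/G$ and $x^*=-A^{-1}bz_1^*$.

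\begin{corollary}\label{cor:linear}
For a linear plant and any $\mu,\theta,\eta>0$, assumptions \emph{(H1)--(H3)} hold with $p=\Omega\in[1,\infty]$. If $w(0)$ has finite moments of all orders, then
\[
|\E z_1(\lambda t)-z_1^*|+|\E x(\lambda t)-x^*|\le\frac{C}{\sqrt{1+t/\Omega+\sigma^2t^2}},
\]
whether or not the equilibrium is stable.
\end{corollary}

\begin{proof}
Since $A$ is Metzler and Hurwitz, there are $v>0$ and $\gamma>0$ with $v^\top A\le-\gamma v^\top$. This gives (H1). The plant is monotone by the criterion stated after (H3). Stationary laws at input $u$ have finite moments by~\eqref{eq:moments}, so their mean is $-A^{-1}bu$ and their mean output is $Gu$. This gives (H3).

Theorem~\ref{thm:main} now bounds $A\,\E x+b\,\E z_1$ and $c^\top\E x-r$. Since $G\ne0$, the linear map $(x,z_1)\mapsto(Ax+bz_1,c^\top x)$ is invertible, and the claim follows.
\end{proof}

If no rate of convergence is required, the variability need not come from a common speed factor. For instance, the rate constants may vary independently of each other.

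\begin{corollary}\label{cor:density}
Fix the reactions of a linear plant, and let $w(0)=0$. Let the vector of all rate constants of the plant and the controller be random. Suppose that it has a density with compact support in the open cone where these constants are positive, $A$ is Hurwitz and $G>0$. Then $\E y(t)\to\E[\mu/\theta]$ as $t\to\infty$, uniformly in $\Omega\in[1,\infty]$.
\end{corollary}

\begin{proof}
Take arbitrary sequences $t_k\to\infty$ and $\Omega_k$. Write the vector of rate constants as $\ell\vartheta$ with $|\vartheta|=1$. The set point depends only on $\vartheta$. Given $\vartheta$, the radius $\ell$ has a density $\rho_\vartheta$.

Let $e_k(s):=\E y(s)-r$ for the rate constants $\vartheta$ and the volume $\Omega_k$. The conditional mean error at time $t_k$ is $\int e_k(\ell t_k)\rho_\vartheta(\ell)\,d\ell$. By Theorem~\ref{thm:bounded}, both $e_k$ and its primitive $\E(z_2-z_1)/\theta$ are bounded uniformly in $k$. The integral therefore tends to zero when $\rho_\vartheta$ is replaced by a step function. By approximation in $L^1$, it also does so for $\rho_\vartheta$ itself.

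The support of the rate constants is covered by finitely many compact neighborhoods, on each of which one vector $v$ serves in (H1). Theorem~\ref{thm:bounded} thus bounds the conditional errors uniformly in $\vartheta$, and dominated convergence completes the proof.
\end{proof}

\section{Sharpness and explicit analysis in $\R^4$}\label{sec:sharp}

In this section $\cX=\R^n_+$, the controller is fixed, $p=\Omega\in[\Omega_0,\infty]$ with $\Omega_0<\infty$, and (H1)--(H3) hold. For $\eps,R>0$, define the \emph{settling time}
\[
\cT_{\eps,R}(\Omega,\sigma):=\inf\bigl\{t\ge0:\ |m(s)-r|\le\eps\text{ for all }s\ge t\text{ and all initial states with }|w(0)|\le R\bigr\}.
\]
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:upper}
\cT_{\eps,R}(\Omega,\sigma)\le C_R\min\Bigl\{\frac{\Omega}{\eps^2},\frac1{\eps\sigma}\Bigr\}.
\end{equation}
The deterministic dynamics does not affect this upper bound, but it does affect whether the bound is attained.

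\begin{theorem}\label{thm:sharp}
\emph{(a)} Suppose that $y(t)\to r$ for the deterministic system~\eqref{eq:ode}, uniformly on bounded sets of initial states. Then, for all $\eps,R>0$, the time $\cT_{\eps,R}(\Omega,\sigma)$ is bounded independently of $\Omega$ and $\sigma$.

\emph{(b)} Suppose that~\eqref{eq:ode} has an exponentially stable periodic orbit $\Gamma$ in the open orthant, on which $y$ is not constant. Suppose also that, near $\Gamma$, the rates at $\Omega=\infty$ are $C^\infty$ and differ from those at volume $\Omega$ by $O(1/\Omega)$. Then, for $R>\max_\Gamma|w|$ and each sufficiently small $\eps>0$, there are $C_1,C_2>0$ such that
\[
C_1\min\{\Omega,1/\sigma\}\le\cT_{\eps,R}(\Omega,\sigma)\le C_2\min\{\Omega,1/\sigma\}
\]
whenever $\min\{\Omega,1/\sigma\}$ is sufficiently large.
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:bounded} and the Cauchy--Schwarz inequality, there is $R'$ such that
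\[
\E\bigl[|y(t)-r|\one_{\{|w(s)|>R'\}}\bigr]\le\eps/2
\]
for all $s$, $t$ and $\Omega$, whenever $|w(0)|\le R$. Choose $T$ so that all deterministic solutions starting in the ball of radius $R'$ satisfy $|y(T)-r|\le\eps/4$.

By Kurtz's limit theorem~\cite{Kurtz}, if $\Omega\to\infty$ and the initial states converge, then $w(T)$ converges in probability to the deterministic solution. By Theorem~\ref{thm:bounded}, the means converge as well. Compactness therefore gives $\Omega_1<\infty$ such that $|\E y(T)-r|\le\eps/2$ for $\Omega\ge\Omega_1$ and all initial states in that ball.

For $\Omega\ge\Omega_1$ and $|w(0)|\le R$, the Markov property at time $t-T$ now gives $|\E y(t)-r|\le\eps$ for all $t\ge T$. Since $\lambda\ge\frac12$, we get $\cT_{\eps,R}\le2T$. For $\Omega\le\Omega_1$, use~\eqref{eq:upper}.

\smallskip
(b) Only the lower bound remains. Let $w_\Gamma(t)$ be the periodic solution, $y_\Gamma(t)$ its output and $2\pi/\omega$ its minimal period. Write $F_\infty$ for the deterministic vector field and $\Phi_s$ for its flow. We use two smooth functions defined near $\Gamma$. The first is the asymptotic phase~\cite{Guckenheimer}, a map $\Theta$ into the unit circle with
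\[
F_\infty^\top\nabla\Theta=i\omega\Theta,\qquad\Theta(w_\Gamma(t))=e^{i\omega t}.
\]
The second is $U_0(w):=\int_0^{s_0}\operatorname{dist}(\Phi_s(w),\Gamma)^2ds$. It is comparable to $\operatorname{dist}(w,\Gamma)^2$, and exponential stability gives $F_\infty^\top\nabla U_0\le0$ if $s_0$ is large. Put
\[
U(t,w):=U_0(w)+|\Theta(w)-e^{i\omega t}|^2 .
\]
On the $2\delta$-neighborhood of $\Gamma$, for a small $\delta>0$, the first two derivatives of $U$ in $w$ are bounded uniformly in $t$, and
\[
\partial_tU+F_\infty^\top\nabla U\le0,\qquad |w-w_\Gamma(t)|^2\le C\,U(t,w).
\]

Let $\Omega$ be so large that all jumps are shorter than $\delta$. Start within distance $O(1/\Omega)$ of $w_\Gamma(0)$, and let $\tau$ be the first time at which $\operatorname{dist}(w,\Gamma)\ge\delta$. By Taylor's formula, the drift of $U(t,w(t))$ before time $\tau$ is at most $C/\Omega$. Stopping at $\min\{t,\tau\}$ gives
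\[
\delta^2\,\Prob(\tau\le t)+\E\bigl[|w(t)-w_\Gamma(t)|^2\one_{\{\tau>t\}}\bigr]\le C(1+t)/\Omega .
\]
On the event $\{\tau\le t\}$, use Theorem~\ref{thm:bounded} and the Cauchy--Schwarz inequality. We obtain $\E|w(t)-w_\Gamma(t)|\le C\sqrt{(1+t)/\Omega}$. Since $y_\Gamma$ is Lipschitz,
\begin{equation}\label{eq:shadow}
|m(t)-y_\Gamma(t)|\le C\bigl(\sqrt{(1+t)/\Omega}+\sigma t\bigr).
\end{equation}

Put $2\eps_0:=\max|y_\Gamma-r|>0$ and $t_*:=\min\{\Omega,1/\sigma\}$. If $t_*=\infty$, then $m=y_\Gamma$ and $\cT_{\eps,R}=\infty$ for $\eps\le\eps_0$. Suppose that $t_*<\infty$. There is $C_1>0$, independent of $\Omega$ and $\sigma$, such that the right-hand side of~\eqref{eq:shadow} is less than $\eps_0$ for $1\le t\le2C_1t_*$. For large $t_*$, the interval $[C_1t_*,2C_1t_*]$ lies in this range and contains a full period. At some time in it, $|m(t)-r|>\eps_0$. Hence $\cT_{\eps,R}\ge C_1t_*$ for all $\eps\le\eps_0$.
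\end{proof}

We now verify the hypothesis of part (b) for the gene expression model studied in~\cite{BGK,WOS}. Its plant is linear, with reactions for transcription, translation and two degradations. With the last three rate constants set to one, the deterministic closed loop is
\begin{equation}\label{eq:4d}
\begin{aligned}
\dot z_1&=\mu-\eta z_1z_2\\
\dot z_2&=\theta x_2-\eta z_1z_2
\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}
\dot x_1&=Gz_1-x_1\\
\dot x_2&=x_1-x_2 .
\end{aligned}
\end{equation}
Oscillations in this model are well known~\cite{BGK,MWS}. We need an exponentially stable one, and we obtain it in Appendix~\ref{app:hopf}.

\begin{proposition}\label{prop:hopf}
Put $\alpha:=\theta G$ and $\beta:=\eta\mu/(\theta G)$. For each sufficiently large $\beta$ there is a number $\alpha_H(\beta)$ such that~\eqref{eq:4d} has an exponentially stable periodic orbit in the open orthant whenever $\alpha-\alpha_H(\beta)$ is positive and small enough.
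\end{proposition}

\begin{corollary}\label{cor:4d}
On a nonempty open set of rate constants of the gene expression model, the settling time has exact order $\min\{\Omega,1/\sigma\}$, in the sense of Theorem~\ref{thm:sharp}(b).
\end{corollary}

\begin{proof}
An exponentially stable periodic orbit persists under small changes of all rate constants. If $x_2$ were constant on it, then $x_1$, $z_1$ and $z_2$ would be constant in turn, which is impossible. Apply Corollary~\ref{cor:linear} and Theorem~\ref{thm:sharp}(b).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A loop that adapts long before it mixes}\label{sec:slow}

Add to the gene expression model a self-activating species that enhances translation:
\[
\dot x_1=Gu-x_1,\qquad \dot x_2=h(x_3)x_1-x_2,\qquad \dot x_3=h(x_3)-x_3,\qquad h(s):=1+\frac{10s^4}{256+s^4}.
\]
Each term is a separate birth or death reaction, and $y=x_2$. The plant is monotone, and (H1) holds with $V=12x_1+x_2+x_3$. Its stationary mean output is zero at input $0$ and at least $G\bar u$ at input $\bar u$. Hence~\eqref{eq:upper} holds for every controller, and a population of identical cells adapts in time $O(\Omega)$.

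The coordinate $x_3$ is an autonomous birth--death process. Since $h(2)<2$, the ratio of its birth and death rates is bounded by a constant less than one on a small interval around $2$. By the gambler's ruin estimate, each attempt to cross this interval upward succeeds with probability at most $Ce^{-c_0\Omega}$, for some $c_0>0$. Attempts begin at intensity at most $C\Omega$. Since $h(5)>5$, the same holds for downward crossings of a small interval around $5$.

Start one solution at $x_3=0$ and another near $x_3=9$. Except with probability $C\Omega te^{-c_0\Omega}$, the first stays below $3$ and the second above $4$ up to time $t$. For large $\Omega$, their laws are therefore at total variation distance close to one until time $e^{c_0\Omega/2}$. Both means reach the set point exponentially sooner than this, although the two populations see different plant gains.

\subsection{A plant that is neither monotone nor saturating}

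Assumption (H2) cannot be dropped. Let $\Omega=\infty$, let $h:\R\to[0,1]$ be smooth with $h(0)=1$ and $h(\mu)=0$, and consider
\[
\dot x_1=u-x_1,\qquad\dot x_2=u\,h(u-x_1)-x_2,\qquad y=x_2 .
\]
This plant satisfies (H1). For constant $u$ all its solutions converge to $(u,u)$, so the inequalities in (H3) hold for any finite $\bar u>r$. Nevertheless, the closed loop has the solution
\[
z_1=\mu(1+t),\qquad x_1=\mu t,\qquad x_2=z_2=0,
\]
which is unbounded and has zero output.

\section{Conclusions}\label{sec:conclusion}

For dissipative plants that are monotone or saturating, and for strictly feasible set points, antithetic feedback keeps all moments bounded uniformly in the volume. This alone makes the population mean adapt in time $O(\min\{\Omega,1/\sigma\})$. Deterministic regulation, uniform on bounded sets, shortens the time to $O(1)$, whereas an exponentially stable oscillation makes the general bound exact. The stabilizing effect of noise is thus real but slow. In an oscillating loop with $\sigma\Omega\gg1$, the differences between cells settle the mean well before molecular noise could.

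After Theorem~\ref{thm:bounded}, the argument used only the polynomial growth of the rates and the fact that the error is the drift of a linear combination of species. It therefore applies to any other controller of this kind for which uniform moment bounds are available. It also shows that adaptation of a measured population average does not certify the stability of individual cells.

Some questions remain. Our constants come from a compactness argument and are not explicit. We have proved optimality in $\Omega$ and $\sigma$ at a fixed tolerance, but not of the factor $\eps^{-2}$ in~\eqref{eq:upper}. The rate in $\sigma$ requires a speed factor that is common to all reactions and independent of the initial state. We do not know when variability of a single rate constant has the same effect.

\appendix
\section{Technical results}\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
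Put $\delta:=\exp(\kappa\max_j|d_j|)-1$. The function $\log\varphi'$ is $\kappa$-Lipschitz and $\Omega\ge1$. Hence $\varphi'$ differs from $\varphi'(V)$ by at most $\delta\varphi'(V)$ along any jump from $V$. By~\eqref{eq:gen},
\[
\cL_u\varphi(V)\le\varphi'(V)\sum_ja_j(d_j+\delta|d_j|)=\varphi'(V)\Bigl((1-\delta)\sum_ja_jd_j+2\delta\sum_ja_jd_j^+\Bigr).
\]
Choose $\kappa$ so small that $\delta\le1$ and $(1-\delta)\gamma-2\delta B\ge\gamma/2$. Then (H1) gives~\eqref{eq:phi}.

Dynkin's formula for $V$, stopped when $V$ exceeds a large level, rules out explosion, because the rates are bounded where $V$ and $u$ are bounded. The same formula for $e^{\gamma t}V$ and for $V$, together with Fatou's lemma, gives~\eqref{eq:first}.

The function $\varphi(V)=(V+q/\kappa)^q$ is admissible in~\eqref{eq:phi}. Young's inequality gives $\cL_u\varphi\le C_q(1+u)^q-\gamma\varphi/4$. Dynkin's formula for $e^{\gamma t/4}\varphi(V)$ then gives~\eqref{eq:moments}. In the saturating case, $u$ is absent from every step.
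\end{proof}

\begin{proposition}\label{prop:average}
Assume \emph{(H1)}. Let $e=0$, or let $e=\infty$ and the plant be saturating. Put $h_K(u):=u$ in the first case and $h_K(u):=\one_{\{u<K\}}$ in the second. Let $g:\cX\to\R$ be continuous with $|g|\le C(1+V)$. Suppose that $\int g\,d\pi\le0$ for every stationary law at input $e$ and parameter $p_0$.

Then for every $\eps>0$ there are $K>0$ and a neighborhood of $p_0$ on which
\[
\E\int_0^tg(x)\le\eps t+K(1+V(0))+K\,\E\int_0^th_K(u)
\]
for every nonrandom initial state, every input and every $t\ge0$.
\end{proposition}

\begin{proof}
Suppose not. Then the inequality with $K=k$ fails for some parameters $p_k\to p_0$, initial states, inputs and times $t_k>0$. Let $V_k$ be the initial value of $V$. Let $\pi_k$ be the law of $(x,u)$ at an independent time chosen uniformly in $[0,t_k]$, and put
\[
\delta_k:=\frac{1+V_k}{t_k}+\int h_k(u)\,d\pi_k .
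\]
By~\eqref{eq:first}, $\int V\,d\pi_k\le C(1+\delta_k)$. The failure of the inequality therefore gives
\begin{equation}\label{eq:fail}
\eps+k\delta_k<\int g\,d\pi_k\le C(1+\delta_k).
\end{equation}
Hence $\delta_k\to0$ and $t_k\to\infty$, and the $x$-marginals of $\pi_k$ are tight. Along a subsequence they converge weakly to a probability measure $\pi$ on $\cX$. If $\Omega(p_0)<\infty$, then $\pi$ is carried by the lattice of that volume.

\emph{The limit is stationary.} Let $\psi\in C^1_c(\R^n)$, and indicate the parameter in the generator by a superscript. Dynkin's formula gives
\[
\Bigl|\int\cL^{p_k}_u\psi\,d\pi_k\Bigr|\le\frac{2\sup|\psi|}{t_k}\to0 .
\]
By~\eqref{eq:gen}, the function $\cL^p_u\psi(x)$ is jointly continuous and vanishes for $x$ outside a fixed compact set. It is bounded by $C(1+u)$, and by $C$ in the saturating case. So for each $\delta>0$ and all large $k$,
\[
|\cL^{p_k}_u\psi(x)-\cL^{p_0}_e\psi(x)|\le\delta+C_\delta h_k(u)\qquad\text{for all }x,u .
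\]
It follows that $\int\cL_e^{p_0}\psi\,d\pi=0$ for all such $\psi$. By Echeverr\'ia's theorem~\cite[Theorem~4.9.17]{EK}, a probability measure with this property is stationary, provided that the martingale problem is well posed. That is the case here, since the process is a nonexplosive chain or the flow of a locally Lipschitz, forward complete vector field.

\emph{No contribution to the mean escapes to infinity.} Apply~\eqref{eq:phi} to
\[
\varphi_R(V):=\kappa^{-1}\log\bigl(1+e^{\kappa(V-R)}\bigr),\qquad R>0.
\]
This function satisfies $0\le\varphi_R\le V+\kappa^{-1}$, $0<\varphi_R'<1$ and $0\le\varphi_R''\le\kappa\varphi_R'$. Dynkin's formula gives
\[
\frac\gamma2\int\varphi_R'(V)V\,d\pi_k\le C\delta_k+2B\int\varphi_R'(V)\,d\pi_k\le C\bigl(\delta_k+e^{-\kappa R/2}+1/R\bigr).
\]
The last step splits the integral at $V=R/2$ and uses Markov's inequality. Since $\varphi_R'\ge\frac12$ for $V\ge R$,
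\[
\lim_{R\to\infty}\limsup_{k\to\infty}\int_{\{V\ge R\}}V\,d\pi_k=0 .
\]
Consequently $\int g\,d\pi_k\to\int g\,d\pi\le0$, which contradicts~\eqref{eq:fail}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We use a last-exit decomposition, as in~\cite{PR}. Replacing $H_0$ by $\max\{H_0,\xi_0\}$, we may assume that $\xi_0\le H_0$. For $i<k$ put
\[
Y_{ik}:=H_i+\Delta_{i+1}+\sum_{l=i+2}^k\bigl(\Delta_l-\E[\Delta_l\mid\mathcal F_{l-1}]\bigr).
\]
For $q>2$, the inequalities of Burkholder and Minkowski give $\E|Y_{ik}|^q\le C_q(k-i)^{q/2}$.

Let $i\le k$ be the last index with $\xi_i\le H_i$. If $i=k$, then $\xi_k\le H_k$. If $i<k$, every conditional expectation in $Y_{ik}$ is at most $-1$, and so $\xi_k\le Y_{ik}-(k-i-1)$. A union bound over $j=k-i$ gives, for $s\ge1$,
\[
\Prob(\xi_k>s)\le\frac{C_q}{s^q}+\sum_{j\ge1}\frac{C_q\,j^{q/2}}{(s+j-1)^q}\le C_q'\,s^{1-q/2}.
\]
Since $q$ is arbitrary, $\xi_k^+$ has bounded moments.
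\end{proof}

\section{Additional technical proofs}\label{app:hopf}

\begin{proof}[Proof of Proposition~\ref{prop:hopf}]
Let $e_1,\dots,e_4$ be the relative deviations of $z_1,z_2,x_1,x_2$ from their equilibrium values. Then~\eqref{eq:4d} becomes
\[
\dot e_1=-\alpha(e_1+e_2+e_1e_2),\quad
\dot e_2=\beta(e_4-e_1-e_2-e_1e_2),\quad
\dot e_3=e_1-e_3,\quad
\dot e_4=e_3-e_4 .
\]
Write this as $\dot e=Je+\frac12\mathcal B(e,e)$, where $\mathcal B(e,e'):=(e_1e_2'+e_2e_1')\mathbf h$ and $\mathbf h:=-(\alpha,\beta,0,0)^\top$. The characteristic equation of $J$ is
\[
s(1+s)^2\Bigl(1+\frac{s+\alpha}\beta\Bigr)+\alpha=0 .
\]
At $1/\beta=0$ and $\alpha=2$ it reduces to $(s+2)(s^2+1)=0$. There, the root $s=i$ has $ds/d\alpha=(1+2i)/10$. By the implicit function theorem, for large $\beta$ a simple pair of roots $\pm i\omega$ crosses the imaginary axis transversally, from left to right, at some value $\alpha=\alpha_H(\beta)$. As $\beta\to\infty$, we have $\alpha_H\to2$ and $\omega\to1$. The third root is near $-2$. The fourth is negative, because the roots sum to $-(\alpha+\beta+2)$.

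Let $\mathbf q$ and $\mathbf p^*$ be right and left eigenvectors for $i\omega$, with $\mathbf p^*\mathbf q=1$. By the Hopf bifurcation theorem~\cite[Sections~3.5 and~5.4]{Kuznetsov}, a small exponentially stable periodic orbit exists on the unstable side if $\operatorname{Re}c_1<0$, where
\[
c_1:=\mathbf p^*\Bigl[\mathcal B\bigl(\mathbf q,-J^{-1}\mathcal B(\mathbf q,\bar{\mathbf q})\bigr)+\tfrac12\mathcal B\bigl(\bar{\mathbf q},(2i\omega-J)^{-1}\mathcal B(\mathbf q,\mathbf q)\bigr)\Bigr].
\]
Define
\[
Q(s):=\beta\Bigl(\frac1\alpha+\frac1{s(1+s)^2}\Bigr),\qquad\Psi(s):=1+\frac s\alpha+Q(s).
\]
Solving $(s-J)e=\mathbf h$ gives $(e_1,e_2)=-(1,Q(s))/\Psi(s)$, which tends to $(0,-1)$ as $s\to0$. Since $\Psi(i\omega)=0$, we may normalize the first two components of $\mathbf q$ to be $(1,Q_1)$, where $Q_1:=Q(i\omega)=-(1+i\omega/\alpha)$. Taking the residue of $e_1$ at $i\omega$ gives $\mathbf p^*\mathbf h=-1/\Psi'(i\omega)$. Substitution yields
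\[
c_1=\frac1{\Psi'(i\omega)}\Bigl[2\operatorname{Re}Q_1+Q_1\frac{\bar Q_1+Q(2i\omega)}{\Psi(2i\omega)}\Bigr].
\]

Let $\beta\to\infty$ with $\alpha=\alpha_H(\beta)$. Then $Q_1\to-1-i/2$ and $\Psi'(i\omega)/\beta\to\frac12-i$. Also $Q(2i\omega)/\beta\to\frac12-(8+6i)^{-1}\neq0$, so the fraction inside the brackets tends to one. Therefore
\[
\beta c_1\to\frac{-3-i/2}{1/2-i}=\frac{-4-13i}5,
\]
and $\operatorname{Re}c_1<0$ for all large $\beta$.
\end{proof}

\end{document}
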